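# Regret Bounds for Time-Varying Gaussian Process Bandits Without Eigenvalue Perturbation

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the regret bounds of Bogunovic, Scarlett and Cevher for a Gaussian process reward that drifts at rate $\epsilon$. Their key step compares the time-varying and time-invariant information gains on a block of $N$ rounds by perturbing the eigenvalues of a kernel matrix. We replace it with a three-line entropy calculation: within a block, the observations are a degraded copy of time-invariant observations of the block's first function. This also lowers the error per block from order $N^3\epsilon$ to order $N^2\epsilon$. We obtain their theorem for TV-GP-UCB in a stronger form, after restoring a noise-variance factor without which the printed statement is false. We also give a short proof of their theorem for R-GP-UCB, with one assumption fewer and no loss in the constants.

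## 1 Introduction

In Gaussian process (GP) bandit optimization, a learner maximizes an unknown function from noisy evaluations. The regret of upper confidence bound (UCB) rules is governed by the information that these evaluations can carry [2]. If the function drifts, new information keeps arriving, and the task is to bound how fast.

Bogunovic, Scarlett and Cevher [1] did this for a Markov model of drift. They analyzed TV-GP-UCB, which uses the exact posterior, and R-GP-UCB, which ignores the drift but restarts periodically. This paper gives simpler proofs of both of their main theorems.

**Related Work:** The proof for TV-GP-UCB in [1] cuts time into blocks of length $N$. On each block, it bounds the Frobenius distance between the time-varying and time-invariant kernel matrices, passes to eigenvalues by Mirsky's theorem, and maximizes over the possible eigenvalue shifts. The resulting error is of order $N^3\epsilon$. Imamura *et al.* [3] refined this estimate to order $N^{5/2}\epsilon$. The best bound we know of is due to Mandl and Kekkonen [4, Sec. 4.1]. Its error term, $\sigma^{-2}\epsilon N\sqrt{(N^2-1)\gamma_N/12}$, is proportional to the Frobenius estimate of [1] times the square root of the time-invariant information gain $\gamma_N$. The proof for R-GP-UCB in [1] uses an operator inequality for matrix inverses and a tail assumption on $\sup|f|$. Brunzema *et al.* [5] extended it to adaptive resets under the same assumption.

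Our tools are standard. The confidence-bound argument is that of Srinivas *et al.* [2], and the division into blocks is from [1]. Our use of data processing follows the usual proof that entropy is submodular for independent sums [6]. Related information-theoretic accounts of nonstationary bandits appear in [7, 8]. Evaluating one model's predictor under another model is classical in kriging [9], and the bound we use on the predictor's weights follows from [10, Prop. 1].

**Contributions:** For TV-GP-UCB, we condition on the first function of each block and never compare the two kernel matrices. No matrix norm, eigenvalue or auxiliary optimization problem appears. The error per block is $N(N-1)\epsilon/(4\sigma^2)$, which also removes the factor $\sqrt{\gamma_N}$ from [4]. For R-GP-UCB, we insert the time-invariant regression weights into the time-varying model, which makes both the operator inequality and the assumption on $\sup|f|$ unnecessary. The proofs of the two theorems use only Gaussian conditioning and tails, elementary linear algebra, and textbook properties of entropy [11].

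## 2 Problem Statement

Let $D\subset[0,r]^d$ be compact and convex. In round $t$ the learner picks $x_t\in D$ and sees $y_t=f_t(x_t)+z_t$. The noise variables $z_t\sim\mathcal N(0,\sigma^2)$, with $\sigma>0$, are independent of each other and of the rewards.

**Model for the Reward Functions:** Let $k$ be a kernel with $k(x,x)\le1$, so that $|k|\le 1$. Fix $\epsilon\in[0,1]$ and put $\rho=\sqrt{1-\epsilon}$. For independent $g_1,g_2,\ldots\sim\mathcal{GP}(0,k)$, set
$$f_1=g_1,\qquad f_{t+1}=\rho f_t+\sqrt\epsilon\,g_{t+1}.\tag{1}$$
Then $\mathrm{Cov}[f_s(x),f_t(x')]=\rho^{|s-t|}k(x,x')$, with $0^0=1$, so the process is stationary in time. Bernoulli's inequality gives
$$0\le 1-\rho^j\le1-\rho^{2j}\le j\epsilon,\qquad j=0,1,2,\ldots\tag{2}$$

**Regret:** We write $r_t=\max_{x\in D}f_t(x)-f_t(x_t)$ and $R_T=\sum_{t=1}^Tr_t$.

## 3 Algorithms

For an integer $N\ge 1$, the *blocks* are $\{1,\ldots,N\}$, $\{N+1,\ldots,2N\}$, and so on. In round $t$, each algorithm retains a set $S_t$ of past rounds. With $i,j$ ranging over $S_t$, let $\mathbf y=[y_i]$ and
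$$\mathbf K=[k(x_i,x_j)],\quad \mathbf k=[k(x_i,x)],\quad \tilde{\mathbf K}=[\rho^{|i-j|}k(x_i,x_j)],\quad \tilde{\mathbf k}=[\rho^{t-i}k(x_i,x)].$$
Put $\mathbf A=\mathbf K+\sigma^2\mathbf I$ and $\tilde{\mathbf A}=\tilde{\mathbf K}+\sigma^2\mathbf I$, and define
$$\mu_{t-1}(x)=\mathbf k^\top\mathbf A^{-1}\mathbf y,\qquad \sigma^2_{t-1}(x)=k(x,x)-\mathbf k^\top\mathbf A^{-1}\mathbf k.\tag{3}$$
Define $\tilde\mu_{t-1}$ and $\tilde\sigma^2_{t-1}$ in the same way from $\tilde{\mathbf k}$ and $\tilde{\mathbf A}$. If $S_t$ is empty, the means are $0$ and the variances are $k(x,x)$. The algorithms of [1] are as follows, with ties broken by a fixed measurable rule.

- **R-GP-UCB** retains the earlier rounds of the current block, and picks $x_t$ to maximize $\mu_{t-1}+\sqrt{\beta_t}\,\sigma_{t-1}$.
- **TV-GP-UCB** retains all earlier rounds, and picks $x_t$ to maximize $\tilde\mu_{t-1}+\sqrt{\beta_t}\,\tilde\sigma_{t-1}$.

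## 4 Theoretical Bounds

We state the results here and prove them in the appendices.

### 4.1 Preliminary Definitions

**Smoothness Assumption:** Throughout, $f\sim\mathcal{GP}(0,k)$ is almost surely continuously differentiable, and there are $a\ge1$ and $b>0$ such that
$$\Pr\Big(\sup_{x\in D}\big|\partial f/\partial x^{(j)}\big|>L\Big)\le ae^{-(L/b)^2},\qquad L\ge0,\ \ j=1,\ldots,d.\tag{4}$$

**Mutual Information:** Let $H$ denote differential entropy. The maximum information gain, taken over deterministic points, is
$$\tilde\gamma_T=\max_{x_1,\ldots,x_T}\big[H(y_1,\ldots,y_T)-H(z_1,\ldots,z_T)\big]=\max_{x_1,\ldots,x_T}\tfrac12\log\det(\mathbf I+\sigma^{-2}\tilde{\mathbf K}),\tag{5}$$
where $\tilde{\mathbf K}$ is formed from all $T$ rounds. Its value for $\epsilon=0$ is denoted by $\gamma_T$. Thus $\gamma_T$ is the largest mutual information between $T$ values of a single $f\sim\mathcal{GP}(0,k)$ and their noisy observations.

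**Exploration Parameter:** Fix $\delta\in(0,1)$. With $m=4$ for R-GP-UCB and $m=3$ for TV-GP-UCB, let
$$\delta_t=\frac{6\delta}{m\pi^2t^2},\qquad L_t=b\sqrt{\log\frac{da}{\delta_t}},\qquad \tau_t=rdt^2L_t,\qquad \beta_t=2\log\frac{\tau_t^d}{\delta_t}.\tag{6}$$
These are exactly the two choices of $\beta_t$ in [1], and $\sum_t\delta_t=\delta/m$. In [1], $\tau_t^d$ is the size of a grid, so $\tau_t\ge1$ is implicit. If (6) gives a smaller value, we replace it by $1$.

### 4.2 Main Results

**General Regret Bounds:** The next two statements correspond to Theorems 4.2 and 4.3 of [1].

**Theorem 1.** *With probability at least $1-\delta$, R-GP-UCB with block length $N$ satisfies*
$$R_T\le\sqrt{C_1T\beta_T\lceil T/N\rceil\gamma_N}+2+T\psi,\tag{7}$$
*where $C_1=8/\log(1+\sigma^{-2})$ and*
$$\psi=\sqrt{3\beta_T\sigma^{-2}N^3\epsilon}+\sigma^{-2}N^{5/2}\epsilon\sqrt{2\log\frac{2\pi^2T^2}{3\delta}}.\tag{8}$$

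The version in [1] also assumes $\Pr(\sup|f|>L)\le a_0e^{-(L/b_0)^2}$. It has $T/N+1$ in place of $\lceil T/N\rceil$, and in place of $\psi$ it has the termwise larger quantity
$$\sqrt{\beta_T(3\sigma^{-2}+\sigma^{-4})N^3\epsilon}+(\sigma^{-2}+\sigma^{-4})N^3\epsilon\,(2+b_0)\sqrt{\log\frac{2(1+a_0)\pi^2T^2}{3\delta}}.$$

**Theorem 2.** *With probability at least $1-\delta$, TV-GP-UCB satisfies*
$$R_T\le\sqrt{C_1T\beta_T\tilde\gamma_T}+2.\tag{9}$$
*Moreover, for every $N\in\{1,\ldots,T\}$,*
$$\tilde\gamma_T\le\Big\lceil\frac TN\Big\rceil\Big(\gamma_N+\frac{N(N-1)\epsilon}{4\sigma^2}\Big).\tag{10}$$

The two terms in (10) account for two sources of information. About the first function of a block, the learner can learn at most $\gamma_N$, because drift only degrades the observations. Once that function is known, the reward $j$ rounds later has variance at most $j\epsilon$, so observing it reveals at most $j\epsilon/(2\sigma^2)$ more.

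The theorem printed in [1] consists of (9) and the further bound obtained by replacing $\tilde\gamma_T$ with $(T/N+1)(\gamma_N+N^3\epsilon)$. Theorem 2 implies this verbatim whenever $4\sigma^2N\ge1$. The printed bound cannot hold for all $\sigma$, as Appendix E shows, because its derivation drops the factor $\sigma^{-2}$ from the determinant in (5). Restoring that factor, which is present in [3, 4], turns $N^3\epsilon$ into $\sigma^{-2}N^3\epsilon$. Theorem 2 implies this corrected statement for all parameter values.

**Applications to Specific Kernels:** By [2, Thm. 5], the squared exponential kernel has $\gamma_N=O((\log N)^{d+1})$. The Matérn kernel with $\nu>2$ has $\gamma_N=O(N^c\log N)$, where $c=\frac{d(d+1)}{2\nu+d(d+1)}$. Both are covered by the following result, in which $\tilde O$ hides logarithmic factors and the kernel, $D$, $\sigma$ and $\delta$ are fixed.

**Corollary 3.** *Suppose that $\gamma_N=\tilde O(N^c)$ with $0\le c<1$. Then, with probability at least $1-\delta$,*
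$$R_T=\tilde O\big(\max\{T^{(1+c)/2},\,T\epsilon^{\alpha}\}\big).$$
*Here $\alpha=\frac{1-c}{4-2c}$ for TV-GP-UCB, and $\alpha=\frac{1-c}{8-2c}$ for R-GP-UCB with $N=\Theta(\min\{T,\epsilon^{-1/(4-c)}\})$.*

For R-GP-UCB this is the exponent of [1]. For TV-GP-UCB, the exponents in [1], [3] and [4] are $\frac{1-c}{6-2c}$, $\frac{1-c}{5-2c}$ and $\frac{1-c}{4-c}$, respectively. Ours equals the last when $c=0$ and is larger when $c>0$.

## 5 Conclusion

The time-varying information gain can be bounded directly from the Markov model, by separating what is learned about the first function of a block from what is learned about the later drift. This avoids the spectral analysis and gives a sharper bound. We have not addressed the remaining gap between Corollary 3 and the $\Omega(T\epsilon)$ lower bound of [1].

## Appendix A: Posterior Updates

We record three standard facts, which apply to both algorithms.

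First, given the retained observations $(y_i)_{i\in S_t}$, the point $x_t$ is determined and
$$f_t(x)\sim\mathcal N\big(\tilde\mu_{t-1}(x),\tilde\sigma^2_{t-1}(x)\big).\tag{11}$$
To see this, condition on the retained observations one at a time. Each query is then a constant, so the Gaussian conditioning formulas for fixed points apply. In particular,
$$\xi_t=\frac{y_t-\tilde\mu_{t-1}(x_t)}{\sqrt{\sigma^2+\tilde\sigma_{t-1}^2(x_t)}}$$
is standard normal.

Second, form $\tilde{\mathbf A}$ and $\mathbf y$ from $S=S_t$ or $S=S_t\cup\{t\}$. For fixed points, factor the $\mathcal N(0,\tilde{\mathbf A})$ density into its successive conditional densities. Comparing normalizing constants and exponents gives
$$\det(\sigma^{-2}\tilde{\mathbf A})=\prod_{i\in S}\big(1+\sigma^{-2}\tilde\sigma^2_{i-1}(x_i)\big),\qquad \mathbf y^\top\tilde{\mathbf A}^{-1}\mathbf y=\sum_{i\in S}\xi_i^2.\tag{12}$$
These are algebraic identities in the $x_i$ and $y_i$, so they also hold for adaptively chosen points. Setting $\epsilon=0$ gives the first identity without tildes, which shows that $\gamma_N$ is nondecreasing in $N$.

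Third, concavity gives $v\log(1+\sigma^{-2})\le\log(1+\sigma^{-2}v)$ for $v\in[0,1]$. Applying this to each posterior variance and using (12), once per block in the case of R-GP-UCB, we obtain
$$4\sum_{t=1}^T\tilde\sigma^2_{t-1}(x_t)\le C_1\tilde\gamma_T\quad\text{(TV-GP-UCB)},\qquad 4\sum_{t=1}^T\sigma^2_{t-1}(x_t)\le C_1\Big\lceil\frac TN\Big\rceil\gamma_N\quad\text{(R-GP-UCB)}.\tag{13}$$

## Appendix B: Analysis of TV-GP-UCB (Theorem 2)

### B.1 Proof of (9)

This step follows [1, 2]. Up to (14), it applies to both algorithms.

Divide $[0,r]^d$ into $\lfloor\tau_t\rfloor^d$ equal cubes, whose sides are at most $2r/\tau_t$. Let $D_t$ consist of the Euclidean projections of their centers onto $D$. Projection onto a convex set does not increase distances, so every point of $D$ is within $\sqrt d\,r/\tau_t$ of $D_t$. For each $t$, consider two events.

1. All partial derivatives of $f_t$ are at most $L_t$ in absolute value on $D$. By (4), this fails with probability at most $dae^{-(L_t/b)^2}=\delta_t$.
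2. We have $f_t\le\tilde\mu_{t-1}+\sqrt{\beta_t}\,\tilde\sigma_{t-1}$ on $D_t$, and $f_t\ge\tilde\mu_{t-1}-\sqrt{\beta_t}\,\tilde\sigma_{t-1}$ at $x_t$. By (11), this fails with probability at most $(\tau_t^d+1)\cdot\frac12e^{-\beta_t/2}\le\delta_t$.

With probability at least $1-2\delta/m$, both events hold for all $t$. Let $\bar x_t\in D_t$ be nearest to a maximizer of $f_t$. The first event gives $\max f_t-f_t(\bar x_t)\le rdL_t/\tau_t\le t^{-2}$. The second then gives
$$r_t\le\big(\tilde\mu_{t-1}+\sqrt{\beta_t}\,\tilde\sigma_{t-1}\big)(\bar x_t)-\big(\tilde\mu_{t-1}-\sqrt{\beta_t}\,\tilde\sigma_{t-1}\big)(x_t)+t^{-2}.\tag{14}$$

For TV-GP-UCB, replacing $\bar x_t$ by $x_t$ can only increase the right-hand side. Hence $r_t\le2\sqrt{\beta_T}\,\tilde\sigma_{t-1}(x_t)+t^{-2}$ for $t\le T$. Summing, and using Cauchy–Schwarz, (13) and $\sum_t t^{-2}\le2$, proves (9). ∎

### B.2 Proof of (10)

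Fix $x_1,\ldots,x_T$. Entropy is subadditive, with equality for the independent noise. The entropy difference in (5) is therefore at most the sum of the corresponding differences over the $\lceil T/N\rceil$ blocks. By stationarity, it suffices to treat rounds $1,\ldots,n$ with $n\le N$. Let $\mathbf y$, $\mathbf z$ and $\mathbf u$ have entries $y_t$, $z_t$ and $u_t=f_1(x_t)$ for $t\le n$.

Iterating (1) gives $f_t=\rho^{t-1}f_1+q_t$, where the Gaussian family $(q_t)$ is independent of $f_1$. By (2),
$$\mathrm{Var}\,q_t(x_t)=(1-\rho^{2(t-1)})\,k(x_t,x_t)\le(t-1)\epsilon.$$
We may realize the noise in the same form, as $z_t=\rho^{t-1}z_t'+z_t''$. Here $z'_t\sim\mathcal N(0,\sigma^2)$ and $z''_t\sim\mathcal N(0,(1-\rho^{2(t-1)})\sigma^2)$ are all independent of one another and of the rewards. Then
$$y_t=\rho^{t-1}(u_t+z_t')+\big(q_t(x_t)+z_t''\big).$$
The vector formed by the last bracket is independent of $(\mathbf u,\mathbf z')$, so $\mathbf u\to\mathbf u+\mathbf z'\to\mathbf y$ is a Markov chain. Therefore
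$$H(\mathbf y)-H(\mathbf z)=I(\mathbf u;\mathbf y)+H(\mathbf y\mid\mathbf u)-H(\mathbf z)\tag{15}$$
$$\le I(\mathbf u;\mathbf u+\mathbf z')+\sum_{t=1}^n\big[H(q_t(x_t)+z_t)-H(z_t)\big]\tag{16}$$
$$\le\gamma_N+\sum_{t=1}^n\tfrac12\log\big(1+\sigma^{-2}(t-1)\epsilon\big),\tag{17}$$
where (15) is the definition of mutual information, and (16) uses data processing and subadditivity. Step (17) uses the variance bound and the fact that $\mathbf u+\mathbf z'$ consists of $n\le N$ noisy observations of the single function $f_1$.

Since $\log(1+v)\le v$, the sum in (17) is at most $N(N-1)\epsilon/(4\sigma^2)$. ∎

## Appendix C: Analysis of R-GP-UCB (Theorem 1)

Inequality (14) involves the time-varying posterior, while the algorithm uses (3). The following lemma bounds the difference. Put $\eta=\epsilon N(N-1)/2$ and $\theta=\eta/\sigma^2$.

**Lemma 4.** *For R-GP-UCB, for all $t$ and $x$,*
$$\tilde\sigma_{t-1}(x)\le\sigma_{t-1}(x)+\sqrt\theta,\qquad|\tilde\mu_{t-1}(x)-\mu_{t-1}(x)|\le(\sqrt\theta+\theta)\Big(\sum_{i\in S_t}\xi_i^2\Big)^{1/2}.$$

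*Proof.* Let $\mathbf e=\tilde{\mathbf k}-\mathbf k$ and $\mathbf E=\tilde{\mathbf K}-\mathbf K$. By (2), $|e_i|\le\min\{1,(t-i)\epsilon\}$ and $|E_{ij}|\le|i-j|\epsilon$. Hence $\|\mathbf e\|^2\le\eta$. Also $\|\mathbf E\|\le\eta$, since the spectral norm of a symmetric matrix is at most its largest absolute row sum.

Let $s=\sigma_{t-1}(x)\le1$ and $\mathbf w=\mathbf A^{-1}\mathbf k$. Since $k$ is positive semidefinite,
$$s^2=\big[k(x,x)-2\mathbf w^\top\mathbf k+\mathbf w^\top\mathbf K\mathbf w\big]+\sigma^2\|\mathbf w\|^2\ge\sigma^2\|\mathbf w\|^2.$$
The variance $\tilde\sigma^2_{t-1}(x)$ is the minimum over $\mathbf v$ of $k(x,x)-2\mathbf v^\top\tilde{\mathbf k}+\mathbf v^\top\tilde{\mathbf A}\mathbf v$. Taking $\mathbf v=\mathbf w$ gives
$$\tilde\sigma_{t-1}^2(x)\le s^2-2\mathbf w^\top\mathbf e+\mathbf w^\top\mathbf E\mathbf w\le s^2+2s\sqrt\theta+\theta=(s+\sqrt\theta)^2.$$
For the means, we have
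$$\tilde\mu_{t-1}(x)-\mu_{t-1}(x)=(\tilde{\mathbf k}-\tilde{\mathbf A}\mathbf w)^\top\tilde{\mathbf A}^{-1}\mathbf y=(\mathbf e-\mathbf E\mathbf w)^\top\tilde{\mathbf A}^{-1}\mathbf y.$$
Here $\|\mathbf e-\mathbf E\mathbf w\|\le\sigma(\sqrt\theta+\theta)$. Moreover, $\tilde{\mathbf A}\succeq\sigma^2\mathbf I$ gives $\sigma^2\|\tilde{\mathbf A}^{-1}\mathbf y\|^2\le\mathbf y^\top\tilde{\mathbf A}^{-1}\mathbf y$. The claim follows from Cauchy–Schwarz and (12). ∎

To prove Theorem 1, add a third event to those of Appendix B.1, namely $|\xi_t|\le\ell_t:=\sqrt{2\log(1/\delta_t)}$. It fails with probability at most $\delta_t$, so all three events hold for all $t$ with probability at least $1-3\delta/4$.

Write $n=N-1$, and note that $|S_t|\le n$ and $\ell_T\le\sqrt{\beta_T}$. Apply Lemma 4 at both points in (14), and then use the selection rule. For $t\le T$ this gives
$$r_t\le2\sqrt{\beta_T}\,\sigma_{t-1}(x_t)+t^{-2}+2\sqrt{\beta_T\theta}\,(1+\sqrt n)+2\theta\sqrt n\,\ell_T.\tag{18}$$
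The identity $3(n+1)^2-2(n+\sqrt n)^2=(n-2\sqrt n)^2+3$ shows that
$$4\theta(1+\sqrt n)^2=2\sigma^{-2}\epsilon N(n+\sqrt n)^2\le3\sigma^{-2}N^3\epsilon.$$
Also $2\theta\sqrt n\le\sigma^{-2}N^{5/2}\epsilon$. The last two terms of (18) thus total at most $\psi$. Summing over $t$ with Cauchy–Schwarz and (13) proves (7). ∎

## Appendix D: Applications to Specific Kernels (Corollary 3)

If $\epsilon=0$, read negative powers of $\epsilon$ as $\infty$.

For TV-GP-UCB, take $N=\min\{T,\lceil\epsilon^{-1/(2-c)}\rceil\}$. Then $N^2\epsilon\le4N^c$, so (10) gives $\tilde\gamma_T=\tilde O(TN^{c-1})$.

For R-GP-UCB, the stated choice of $N$ gives $N^3\epsilon=O(N^{c-1})$, so $\psi=\tilde O(N^{(c-1)/2})$.

Since $\beta_T=\tilde O(1)$, both theorems yield $R_T=\tilde O(TN^{(c-1)/2})$. Substituting the respective values of $N$ completes the proof. ∎

## Appendix E: The Dependence on the Noise Variance

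We show that the bound printed in [1],
$$R_T\le\sqrt{C_1T\beta_T(T/N+1)(\gamma_N+N^3\epsilon)}+2,\tag{19}$$
fails for small $\sigma$. Take $D=[0,1]$, $k(x,x')=xx'$, $\epsilon=1$ and $N=T$. Then $f_t(x)=\zeta_tx$ with independent standard normal $\zeta_t$, and (4) holds with $a=1$ and $b=\sqrt2$.

Here $\tilde\mu_{t-1}(x)=0$ and $\tilde\sigma_{t-1}(x)=x$, so TV-GP-UCB always picks $x_t=1$. Hence $R_T=\sum_{t\le T}\max\{-\zeta_t,0\}$. This does not depend on $\sigma$, and $R_T/T\to1/\sqrt{2\pi}$ almost surely.

On the other hand, $\gamma_T=\frac12\log(1+T\sigma^{-2})$. As $\sigma\to0$ with $T$ fixed, we have $C_1\to0$ and $C_1\gamma_T\to4$. The right-hand side of (19) then tends to $\sqrt{8T\beta_T}+2=O(\sqrt{T\log T})$. Choosing $T$ large and then $\sigma$ small makes (19) fail with probability arbitrarily close to one.
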